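# Exact convergence rates of the Primal-Dual Hybrid Gradient algorithm for semi-algebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general rate estimates available for the Primal-Dual Hybrid Gradient (PDHG) algorithm are upper bounds. We determine the true order of every sublinear run for $\min_x f(x)+g(Kx)$ with semi-algebraic $f$ and $g$. Three settings are treated, each under explicit step-size conditions: nonconvex $f$ and smooth $g$, with bounded iterates; strongly convex $f$ and semiconvex $g$; and convex $f$ and $g$, with extrapolation. In the last two, a KKT point is assumed to exist. Every run either converges at least linearly, or its error lies between two positive multiples of $k^{-p}$. The exponent $p$ belongs to a finite set of rational numbers that depends only on the problem. The dichotomy is proved for all descent sequences of a semi-algebraic function that satisfy the Attouch–Bolte–Svaiter conditions, and for all orbits of a semi-algebraic averaged map with a fixed point.

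**Key words:** Primal-Dual Hybrid Gradient algorithm, exact convergence rates, semi-algebraic functions, Kurdyka–Łojasiewicz inequality, averaged maps

## 1. Introduction

We consider the composite problem

$$\min_x\ \Phi(x):=f(x)+g(Kx),\tag{1}$$

where $K$ is a nonzero matrix and $f,g$ are proper, lower semicontinuous and semi-algebraic. A *KKT point* is a zero of

$$\mathcal M(x,q):=\big(\partial f(x)+K^\top q,\ (\partial g)^{-1}(q)-Kx\big).\tag{2}$$

For convex data, these are the saddle points of the Lagrangian. In the formulation of [2], which needs no conjugate function, the PDHG algorithm reads

$$\begin{cases}
y^{k+1}\in\arg\min_y\big\{\frac s2\|y-K\bar x^k\|^2-\langle y,q^k\rangle+g(y)\big\},\\
q^{k+1}=q^k+s(K\bar x^k-y^{k+1}),\\
x^{k+1}\in\arg\min_x\big\{\frac1{2t}\|x-x^k\|^2+\langle Kx,q^{k+1}\rangle+f(x)\big\},
\end{cases}\tag{3}$$

with $s,t>0$, $\bar x^k=x^k+\theta(x^k-x^{k-1})$ and $x^{-1}=x^0$.

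Sun, Barrio, Cheng and Jiang [1] studied the case $\theta=0$. They state that bounded sequences converge when $2st\|K\|^2<1$, and add the usual Kurdyka–Łojasiewicz (KL) rate estimates. They point out that these estimates leave the analysis of the rate incomplete, and that question is our subject. The convergence statement of [1] fails without further structure (Example 4.3), so we work in the following settings.

- **(N)** $\theta=0$; $f$ may be nonconvex and nonsmooth; $g$ may be nonconvex and has an $L$-Lipschitz gradient, $L>0$; $stL\|K\|^2<s-2L$; and $\{x^k\}$ is bounded.
- **(S)** $\theta=0$; $f$ is $\mu$-strongly convex; $g+\frac\omega2\|\cdot\|^2$ is convex, $\omega\ge0$; $2\omega<s<2\mu/\|K\|^2$; and a KKT point exists.
- **(C)** $\theta=1$; $f$ and $g$ are convex; $st\|K\|^2<1$; and a KKT point exists.

The step-size condition of [1] implies the one in (N) when $s\ge5L/2$. Convergence in these settings follows by known arguments: see [5, 6] for settings close to (N), [2] for (S), and [3, 4] for (C).

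Two rate theories are available. For descent methods, a KL exponent $\vartheta\in(\frac12,1)$ gives the error bound $O(k^{-(1-\vartheta)/(2\vartheta-1)})$ [7]. For averaged maps, the steps are $o(k^{-1/2})$ [9], and a Hölder error bound with exponent $\gamma<1$ gives the error bound $O(k^{-\gamma/(2(1-\gamma))})$ [10]. Neither theory identifies the rate of a given run. It could contain logarithms, switch forever between fast and slow phases, or have an exponent that varies continuously with the starting point. The last phenomenon already occurs for polynomial iterations (Example 4.4).

Our main result, Theorem 3.11, excludes all of this for sublinear runs. *There is a finite set $\mathcal P$ of positive rational numbers, depending only on $(f,g,K)$, such that in settings (N), (S) and (C) the sequence $z^k=(x^k,q^{k+\theta})$ either converges linearly or satisfies*

$$c_1k^{-p}\le\|z^k-z^*\|\le c_2k^{-p}\qquad\text{for some }p\in\mathcal P,\ c_1,c_2>0\text{ and all large }k.$$

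In settings (S) and (C), the steps of such a run have exact order $k^{-p-1}$.

We deduce this from two general theorems. Theorem 3.3 gives the dichotomy for semi-algebraic descent sequences in the sense of [8], so it replaces the upper bound of [7] by an exact order. Theorem 3.7 gives it for semi-algebraic averaged maps, where no objective function need decrease. For such maps it doubles the exponent of [10], and the doubled exponent is attained when the fixed point is unique and $\gamma$ is optimal (Corollary 3.8). Both proofs attach an exponent from a finite list to each halving of the error, and show that this exponent eventually cannot decrease.

The closest earlier work is in continuous time. Kurdyka, Mostowski and Parusiński [11] found finitely many rational characteristic exponents along analytic gradient trajectories. Choi and Hung [12] described the resulting rates and extended them to evolution equations. We borrow the idea of characteristic exponents from [11], but our descent sequences need not follow any differential equation and our functions need not be continuous. For discrete methods, exact rates were computed in particular geometries in [13, 14], and [15] analyzes a degenerate semidefinite program for PDHG. Lemma 3.1 uses the talweg argument of [16]. Lemma 3.6 is an analogue of the smoothing estimates of Brézis [17] and of Bénilan and Crandall [18].

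Section 2 collects definitions and known facts. Section 3 proves the rate theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$, and similarly for functions. *Linear convergence* means an error $O(\varrho^k)$ with $\varrho<1$, which includes finite termination. The letter $C$ denotes constants that may change from line to line.

### 2.1. Descent sequences and averaged maps

The symbol $\partial$ denotes the limiting subdifferential [19].

**Definition 2.1.** Let $F:\mathbb R^N\to(-\infty,+\infty]$ be proper and lower semicontinuous. A sequence $\{z^k\}\subset\operatorname{dom}F$ is a *descent sequence* if, for some $a,b>0$ and all $k$,

$$F(z^{k+1})+a\|z^{k+1}-z^k\|^2\le F(z^k),\qquad \operatorname{dist}(0,\partial F(z^{k+1}))\le b\|z^{k+1}-z^k\|.\tag{4}$$

**Proposition 2.2** ([8, Theorem 2.9]). *Let $F$ be semi-algebraic. Suppose that a descent sequence has a subsequence with $z^{k_j}\to z^*$ and $F(z^{k_j})\to F(z^*)$. Then $z^k\to z^*$, $F(z^k)\to F(z^*)$, $0\in\partial F(z^*)$ and $\sum_k\|z^{k+1}-z^k\|<\infty$.*

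**Definition 2.3.** A map $T:\mathbb R^N\to\mathbb R^N$ is *averaged* if, for some inner-product norm $|\cdot|$, some $\lambda>0$ and all $z,z'$,

$$|Tz-Tz'|^2+\lambda|(z-Tz)-(z'-Tz')|^2\le|z-z'|^2.\tag{5}$$

If $T$ has a fixed point, every orbit $z^{k+1}=Tz^k$ converges to one [20]. Along an orbit, $|z^{k+1}-z^k|$ and the distance to each fixed point are nonincreasing.

### 2.2. Semi-algebraic functions

A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is. First-order formulas in such objects define semi-algebraic sets; in particular, $\partial F$ is semi-algebraic when $F$ is. We use cell decomposition and the following facts. For (F1)–(F3), see [21].

**(F1)** A semi-algebraic family of nonempty sets has a semi-algebraic selection.

**(F2)** A semi-algebraic function $h$ on $(0,\epsilon)$ either vanishes near $0$, or satisfies $h(\tau)=c\tau^\alpha+o(\tau^\alpha)$ and $\tau h'(\tau)=\alpha c\tau^\alpha+o(\tau^\alpha)$ as $\tau\downarrow0$, with $c\ne0$ and $\alpha\in\mathbb Q$. We call $\alpha$ its *order*, and put $\alpha=\infty$ in the first case. Only finitely many orders occur in a semi-algebraic family.

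**(F3)** In a semi-algebraic family of subsets of $\mathbb R$, the number of connected components is bounded. In a semi-algebraic family of functions of one variable, the number of pieces on which the function is $C^1$ and monotone is bounded. Hence a uniformly bounded family has uniformly bounded variation.

**(F4)** Let $F$ be lower semicontinuous and semi-algebraic, and let $(z(\tau),w(\tau))$ be a semi-algebraic curve with $w(\tau)\in\partial F(z(\tau))$. Then $(F\circ z)'(\tau)=\langle w(\tau),z'(\tau)\rangle$ for all but finitely many $\tau$. This follows from the projection formula of [22].

## 3. Convergence analysis

### 3.1. Descent sequences

Let $F$ be proper, lower semicontinuous and semi-algebraic. We translate the point of interest so that $z^*=0$ and $F(0)=0$. The first lemma is a KL inequality that records the size of the neighborhood.

**Lemma 3.1.** *There are a finite set $\Lambda\subset\mathbb Q_{\ge0}$, numbers $\sigma,\epsilon\in(0,1)$ and $C_0>0$ with the following property. If $\|z\|\le r\le\epsilon$, $0<F(z)\le\epsilon$ and $w\in\partial F(z)$, then*

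$$F(z)\le C_0\,r\|w\|\,\max_{\ell\in\Lambda}\psi\big(F(z)/r^\ell\big),\qquad\psi(u):=\min\{u,1/u\}^\sigma.\tag{6}$$

*Proof.* *Step 1.* We first prove the Bochnak–Łojasiewicz inequality $F(z)\le C\|z\|\|w\|$ for small $\|z\|$ and small $F(z)>0$. If it fails, (F1) gives a semi-algebraic curve with $w\in\partial F(z)$ and

$$\|z\|\le\tau,\qquad 0<F(z)\le\tau,\qquad\|z\|\|w\|<\tau F(z).$$

By (F2), $\tau(F\circ z)'\asymp F(z)$ and $\|\tau z'\|=O(\|z\|)$. Then (F4) gives $F(z)=O(\|z\|\|w\|)$, a contradiction.

Consequently, for small $\epsilon$, the semi-algebraic function

$$\Theta(r,v):=\sup\Big\{\frac v{r\|w\|}:\ \|z\|\le r,\ F(z)=v,\ w\in\partial F(z)\Big\},\qquad\sup\emptyset:=0,$$

is bounded on $(0,\epsilon]^2$.

*Step 2.* Where $\Theta>0$, select $(z,w)(r,v)$ semi-algebraically with $v/(r\|w\|)\ge\Theta/2$. For fixed $r$, (F4) gives $1=\langle w,\partial_vz\rangle$ outside a finite set, so $\|\partial_vz\|\ge r\Theta/(2v)$. By (F3), the variation of $z/r$ is bounded uniformly in $r$. Thus

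$$\int_0^\epsilon\Theta(r,v)\,\frac{dv}v\le C\qquad(0<r\le\epsilon).\tag{7}$$

*Step 3.* Some nonzero polynomial vanishes on the graph of $\Theta$. At each point with $\Theta>0$, its two largest terms are comparable. So $\{\Theta>0\}$ is covered by finitely many semi-algebraic sets, on each of which there are rational $\alpha,\beta$ with either

- (a) $\Theta\asymp r^\alpha v^\beta$, or
- (b) $r^\alpha v^\beta\asymp1$ and $(\alpha,\beta)\ne(0,0)$.

Restrict to small $r$. By cell decomposition, we may take each set to be a graph $v=\phi(r)$ or a band $\phi_-(r)<v<\phi_+(r)$. Let $\Lambda$ consist of $0$ and the finite orders of these boundary functions.

On a graph, or on a band with $\phi_+/\phi_-$ bounded, we have $v\asymp r^\ell$ for some $\ell\in\Lambda$. There (6) follows from the boundedness of $\Theta$.

On any other band, $\phi_-=0$ or $\phi_+/\phi_-\to\infty$. This excludes (b), so (a) holds. Let $\ell_\pm$ be the orders of $\phi_\pm$.

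- If $\beta>0$, boundedness of $\Theta$ near $v=\phi_+$ gives $\Theta\le C(v/r^{\ell_+})^\beta$.
- If $\beta<0$, boundedness forces $\phi_->0$ and gives $\Theta\le C(r^{\ell_-}/v)^{|\beta|}$.
- If $\beta=0$, then (7) forces $\phi_->0$ and $\alpha>0$. Hence $\Theta\le Cr^\alpha\le C(v/r^{\ell_+})^{\alpha/(\ell_--\ell_+)}$.

In each case the ratio in parentheses is bounded on the band. So (6) holds for small $\sigma$, after decreasing $\epsilon$. □

Now consider a descent sequence as in Proposition 2.2, and put

$$V_k:=F(z^k),\qquad d_k:=\|z^{k+1}-z^k\|,\qquad R_k:=\sum_{j\ge k}d_j.$$

Both $V_k$ and $R_k$ decrease to zero, and $\|z^k\|\le R_k$. If some $V_k$ vanishes, the sequence is eventually constant. We therefore assume $V_k>0$, which implies $R_k>0$, and we consider only indices with $V_k,R_k\le\epsilon$. From (4), and from (6) with $r=R_k$,

$$a\sum_{j\ge k}d_j^2\le V_k\le C_0b\,R_kd_{k-1}.\tag{8}$$

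**Lemma 3.2.** *There is $\kappa\in(0,1)$ with the following property. Suppose that $r\le\epsilon$, that $\|z^k\|\le r$ for $i\le k<j$, that $R_i-R_j\ge r/4$, and that $d_{i-1}\le r/8$. Then some $\ell\in\Lambda$ satisfies*

$$V_i\ge\kappa r^\ell\qquad\text{and}\qquad V_j\le r^\ell/\kappa.$$

*Proof.* The function $\Psi(u):=\int_0^u\psi(u')\,du'/u'$ is increasing, concave and bounded. Put $\varphi(v):=C_0r\sum_{\ell\in\Lambda}\Psi(v/r^\ell)$. For $i\le k<j$, (4) and (6) give $b\,d_{k-1}\varphi'(V_k)\ge1$. By concavity,

$$\varphi(V_k)-\varphi(V_{k+1})\ge\frac{a\,d_k^2}{b\,d_{k-1}}\ge\frac ab(2d_k-d_{k-1}).$$

Summation yields $R_i-R_j\le d_{i-1}+\frac ba(\varphi(V_i)-\varphi(V_j))$. So for some $\ell\in\Lambda$,

$$\Psi(V_i/r^\ell)-\Psi(V_j/r^\ell)\ge\frac a{8bC_0\,\#\Lambda}.$$

Since $\Psi(0)=0$ and $\Psi(\infty)<\infty$, this bounds $V_i/r^\ell$ from below and $V_j/r^\ell$ from above. □

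**Theorem 3.3 (Exact rates for descent sequences).** *Let $F$ be proper, lower semicontinuous and semi-algebraic. There is a finite set $\mathcal P(F)\subset\mathbb Q_{>0}$ such that every descent sequence as in Proposition 2.2 either converges linearly or satisfies, for some $p\in\mathcal P(F)$,*

$$\|z^k-z^*\|\asymp\sum_{j\ge k}\|z^{j+1}-z^j\|\asymp k^{-p},\qquad F(z^k)-F(z^*)\asymp k^{-2p-1}.$$

*Proof.* If $\liminf V_k/R_k^2>0$, then (8) gives $R_{k-1}-R_k\ge cR_k$ with $c>0$, and the convergence is linear. Assume from now on that $\liminf V_k/R_k^2=0$.

*Step 1: the exponent stabilizes.* Fix $0<\eta<\min\{\kappa,a/64\}$. Call $i$ *slow* if $V_{i-1}\le\eta R_i^2$. There are arbitrarily large slow indices, because by (8) the ratio $R_i/R_{i-1}$ is close to $1$ whenever $V_{i-1}/R_{i-1}^2$ is small.

Let $i$ be large and slow. Then $d_k\le R_i/8$ for all $k\ge i-1$. Let $j$ be the first index with $R_j\le R_i/2$, and put $i'=j+1$, so that $R_i/4\le R_{i'}\le R_i/2$. Lemma 3.2 with $r=R_i$ gives $\ell\in\Lambda$ such that

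$$\kappa R_i^\ell\le V_i\le\eta R_i^2,\qquad V_{i'-1}\le R_i^\ell/\kappa.$$

The first relation forces $\ell>2$. The second then shows that $i'$ is slow, since $R_i$ is small.

Repeating this construction gives indices $i_m$, radii $\rho_m=R_{i_m}$ and exponents $\ell_m>2$ with

$$\frac14\le\frac{\rho_{m+1}}{\rho_m}\le\frac12,\qquad\kappa\rho_{m+1}^{\ell_{m+1}}\le V_{i_{m+1}}\le\rho_m^{\ell_m}/\kappa.$$

Since $\Lambda$ is finite and $\rho_m\to0$, we have $\ell_{m+1}\ge\ell_m$ for large $m$. Thus $\ell_m$ is eventually equal to a constant $\ell$. Monotonicity of $V_k$ and $R_k$ gives $V_k\asymp R_k^\ell$.

*Step 2: counting iterations.* Put $h_m=i_{m+1}-i_m$. The Cauchy–Schwarz inequality and the left half of (8) give $\rho_m^2/4\le h_mV_{i_m}/a$. The right half gives $d_k\ge c\rho_m^{\ell-1}$ for $i_m\le k<i_{m+1}$, and these steps sum to at most $\rho_m$. Hence $h_m\asymp\rho_m^{2-\ell}$, and summation gives $i_m\asymp\rho_m^{2-\ell}$. With $p=1/(\ell-2)$, we obtain

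$$R_k\asymp k^{-p},\qquad V_k\asymp k^{-2p-1},\qquad d_k=O(\sqrt{V_k})=o(R_k).$$

*Step 3: the distance is comparable to $R_k$.* Choose $c_1>0$ with $V_k\ge c_1R_k^\ell$ for large $k$, and $\delta\in(0,1)$ with $\delta^\ell<2^{-\ell}c_1\kappa$. Suppose that $\|z^i\|\le\delta R_i/2$ for arbitrarily large $i$. Put $r=\delta R_i$, and let $j$ be the first index with $R_i-R_j\ge r/4$.

For large $i$, Lemma 3.2 applies and $R_j\ge R_i/2$. Since $V_i\asymp V_j\asymp R_i^\ell$, the exponent supplied by the lemma must be $\ell$. Then $2^{-\ell}c_1R_i^\ell\le V_j\le\delta^\ell R_i^\ell/\kappa$, which contradicts the choice of $\delta$. Therefore $\|z^k\|\asymp R_k$.

*Step 4: one finite set serves all limits.* Undo the translation, and consider the semi-algebraic family

$$E(z^*,D,r):=\{v>0:\ \exists z,\ \exists w\in\partial F(z),\ \|z-z^*\|\le r,\ F(z)-F(z^*)=v,\ r\|w\|\le Dv\}.$$

By (F3), the endpoints of its components are given by finitely many semi-algebraic functions of $(z^*,D,r)$. By (F2), their orders in $r$ form a finite set that depends only on $F$.

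By Step 2, some $k\in[i_m,i_{m+1})$ has $d_k\le C\rho_m^{\ell-1}$. Hence $V_{k+1}\in E(z^*,D,\rho_m)$ for a fixed $D$. By (6), every element of $E(z^*,D,r)\cap(0,\epsilon]$ is comparable to $r^{\ell'}$ for some $\ell'\in\Lambda$, and these ranges are disjoint for small $r$. So the component containing $V_{k+1}$ has endpoints comparable to $\rho_m^\ell$. This holds for all large $m$, so $\ell$ is one of the finitely many orders above. □

### 3.2. Averaged maps

Let $T$ be semi-algebraic and averaged, with $T0=0$. In this subsection $\langle\cdot,\cdot\rangle$ is the inner product of the norm in (5). Put

$$A:=I-T,\qquad Q(z,z'):=\langle Az-Az',z-z'\rangle.$$

Expanding (5) gives, with $c_0=2\lambda/(1+\lambda)$,

$$|Az-Az'|^2\le2Q(z,z'),\qquad c_0Q(z,z')\le|z-z'|^2-|Tz-Tz'|^2.\tag{9}$$

The obstacle here is slow, nearly undamped rotation, which we detect with triples of points. For a triple $(z_0,z_1,z_2)$, write $a_i=Az_i$, $u=z_1-z_0$, $w=a_1-a_0$, and

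$$X:=\langle w,z_2-z_0\rangle,\qquad Y:=\langle a_2-a_0,u\rangle,\qquad S:=\sum_{i<j}Q(z_i,z_j).$$

Since $X+Y=Q(z_0,z_1)+Q(z_0,z_2)-Q(z_1,z_2)$, we have $|X+Y|\le S$. Primes will refer to a second triple.

**Lemma 3.4.** *For two triples, put $\Delta_z=\max_i|z_i'-z_i|$ and $\Delta_a=\max_i|a_i'-a_i|$. Then*

$$\big|\langle w'-w,z_2-z_0\rangle+\langle a_2-a_0,u'-u\rangle\big|\le4(S+S'+\Delta_z\Delta_a).\tag{10}$$

*Proof.* Any four points satisfy

$$\langle Ay_1-Ay_2,y_3-y_4\rangle+\langle Ay_3-Ay_4,y_1-y_2\rangle=Q(y_1,y_4)+Q(y_2,y_3)-Q(y_1,y_3)-Q(y_2,y_4).$$

Apply this to $(z_i',z_i,z_j',z_j)$ and use $Q\ge0$. For all $i,j$ we obtain

$$0\le Q(z_i',z_j)\le J:=S+S'+2\Delta_z\Delta_a.$$

Applying the identity to $(z_1',z_0',z_2,z_0)$ now gives $|\langle w',z_2-z_0\rangle+\langle a_2-a_0,u'\rangle|\le2J$. Subtracting $X+Y$ proves (10). □

Let $0<\ell\le r\le1$ and $v>0$. A triple has *type* $(r,v,\ell)$ if $|z_i|\le r$, $|a_i|\le v$ and $|z_i-z_j|\le\ell$ for all $i,j$. Its normalized circulation and dissipation are

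$$\chi:=\frac{|X|}{\ell v}\in[0,2],\qquad\nu:=\frac{rS}{\ell^2v}.$$

For $0<\varepsilon\le1$, let $E_\varepsilon(r,v)$ be the set of $\ell$ for which some triple of type $(r,v,\ell)$ has $\chi\ge\varepsilon$ and $\nu\le1/\varepsilon$.

**Lemma 3.5.**

*(i) For each $\varepsilon>0$, the infimum of $\nu$ over all types and all triples with $\chi\ge\varepsilon$ is positive.*

*(ii) The set $E_\varepsilon(r,v)$ contains at most $C\log(2/\varepsilon)$ terms of any geometric progression of ratio $2$, where $C$ is independent of $\varepsilon,r,v$.*

*Proof.* (i) Otherwise (F1) gives types and triples, semi-algebraic in $\tau\downarrow0$, with $\chi\ge\varepsilon$ and $\nu\le\tau$. Then $S\le\tau\ell v$, and (9) gives $\varepsilon^2v^2\le|w|^2\le2\tau\ell v$. So $v/\ell\to0$, and the orders $\alpha$ of $\ell$ and $\beta$ of $v$ satisfy $\alpha<\beta$.

Compare the triples at $\tau$ and $(1+\delta)\tau$, where $\delta=\sqrt\tau\,\ell/r$. By (F2),

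$$u'-u=\delta(\alpha u+o(\ell)),\quad w'-w=\delta(\beta w+o(v)),\quad\Delta_z=O(\delta r),\quad\Delta_a=O(\delta v).$$

The right side of (10) is $O(\tau\ell^2v/r)=o(\delta\ell v)$. Hence $\beta X+\alpha Y=o(\ell v)$. Since also $X+Y=o(\ell v)$, we get $X=o(\ell v)$, contrary to $\chi\ge\varepsilon$.

(ii) For $\ell\in E_\varepsilon(r,v)$, select a triple as in the definition, semi-algebraically in $(\varepsilon,r,v,\ell)$. Form the vector

$$\Xi(\ell):=(z_0/r,\ z_1/r,\ z_2/r,\ a_0/v,\ a_1/v,\ a_2/v,\ u/\ell),$$

normed by the largest norm of its blocks. By (F3), its variation in $\ell$ is at most a constant $V$ independent of $\varepsilon,r,v$.

Put $H=32/\varepsilon^2$, and let $[\ell_-,\ell_+]\subset E_\varepsilon(r,v)$ with $\ell_+\le r/H$. We claim that $\ell_+/\ell_-\le2e^{HV}$. Starting at $\ell_-$, take successive steps

$$\ell\mapsto\ell'=(1+\delta)\ell,\qquad\delta=H\ell/r\le1,$$

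as long as they stay in the interval. The numbers $\delta$ sum to at least $\log(\ell_+/(2\ell_-))$. If the claim fails, one of the steps therefore satisfies $|\Xi(\ell')-\Xi(\ell)|\le\delta/H$. For that step,

$$\Delta_z\le\ell,\qquad\Delta_a\le\frac{\delta v}H,\qquad|w'-w|\le\frac{2\delta v}H,\qquad|u'-(1+\delta)u|\le\frac{2\delta\ell}H,$$

and $S\le\delta\ell v/(\varepsilon H)$, $S'\le4\delta\ell v/(\varepsilon H)$. Inequality (10) gives $|Y|\le30\ell v/(\varepsilon H)$. Hence $|X|\le31\ell v/(\varepsilon H)<\varepsilon\ell v$, a contradiction.

Let $\Gamma(\varepsilon)\ge1$ be the supremum of $\ell_+/\ell_-$ over all $r,v$ and all intervals $[\ell_-,\ell_+]\subset E_\varepsilon(r,v)$. The claim shows that $\Gamma(\varepsilon)\le2He^{HV}<\infty$. Since $\Gamma$ is semi-algebraic and nonincreasing, (F2) improves this to $\Gamma(\varepsilon)\le(2/\varepsilon)^D$ for some $D$. By (F3), $E_\varepsilon(r,v)$ has a bounded number of components, and (ii) follows. □

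**Lemma 3.6.** *There is $C$ such that $|T^{k+1}z-T^kz|\le C|z|/(k+1)$ for all $k\ge0$ and all $|z|\le1/8$.*

*Proof.* Let $z^k$ be an orbit with $|z^0|\le\rho\le1/8$, and put $a^k=Az^k$. We show that a sufficiently large integer $W_0$, depending only on $T$, has the following property for every integer $j\ge0$:

$$|a^0|\le v:=2^{1-j}\rho\quad\Longrightarrow\quad|a^W|\le v/2,\qquad W:=2^jW_0.\tag{11}$$

We always have $|a^0|\le2\rho$. Applying (11) to successive tails of the orbit then gives $|a^k|\le2^{1-j}\rho$ for $k\ge(2^j-1)W_0$, which proves the lemma.

Suppose that $|a^0|\le v$ and $|a^W|>v/2$, with $W_0\ge32$. Put $\tau_*=2^{j+2}$ and $r=\tau_*v=8\rho$. Let $\mathbb E$ denote the mean over $0\le k<W$. For $\tau=1,2,4,\dots$, define

$$b_\tau(k):=\frac{z^k-z^{k+\tau}}\tau=\frac1\tau\sum_{i<\tau}a^{k+i},\qquad e_\tau(k):=\frac{b_\tau(k)-b_\tau(k+\tau)}2.$$

The parallelogram identity and $|b_\tau|\le v$ give

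$$\mathbb E|e_\tau|^2\ge\mathbb E|b_\tau|^2-\mathbb E|b_{2\tau}|^2-\frac{\tau v^2}{2W}.$$

We have $|b_1(k)|>v/2$ for $k<W$, and $|b_{\tau_*}|\le2\rho/\tau_*=v/4$. Summing over dyadic $\tau<\tau_*$ yields

$$\sum_\tau\mathbb E|e_\tau|^2\ge v^2\Big(\frac14-\frac1{16}-\frac2{W_0}\Big)\ge\frac{v^2}8.\tag{12}$$

For each such $\tau$, consider the triples

$$(z^{k+\tau},z^{k+i},z^{k+i'}),\qquad0\le k<W,\quad0\le i<2\tau,\quad i'\in\{0,2\tau\}.$$

They have type $(r,v,\ell)$ with $\ell=2\tau v$. Let $\chi_\tau$ be the mean of $\chi$ over them. There are two expressions for $e_\tau$:

$$2\tau e_\tau(k)=\sum_{i<2\tau}\pm(a^{k+i}-a^{k+\tau})=(z^k-z^{k+\tau})+(z^{k+2\tau}-z^{k+\tau}).$$

Taking their inner product gives $\mathbb E|e_\tau|^2\le2v^2\chi_\tau$. So (12) implies $\sum_\tau\chi_\tau\ge1/16$.

For fixed offsets $i,i'\in[0,2\tau]$, the second inequality in (9) telescopes to $\sum_kQ(z^{k+i},z^{k+i'})\le\ell^2/c_0$. Hence, at every scale, the mean of $\nu$ is at most

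$$\nu_0:=\frac{3r}{c_0Wv}=\frac{12}{c_0W_0}.$$

Take $W_0$ so large that $\nu_0\le1/2$. If $\chi_\tau\ge2\varepsilon$, then a proportion at least $\varepsilon/2$ of the triples have $\chi\ge\varepsilon$. One of these has $\nu\le2\nu_0/\varepsilon$, and in particular $2\tau v\in E_\varepsilon(r,v)$. With $2\varepsilon_*=\max_\tau\chi_\tau$, Lemma 3.5(ii) gives

$$\frac1{16}\le\sum_\tau\chi_\tau=2\int_0^{\varepsilon_*}\#\{\tau:\chi_\tau\ge2\varepsilon\}\,d\varepsilon\le C\int_0^{\varepsilon_*}\log(2/\varepsilon)\,d\varepsilon.$$

Thus $\varepsilon_*\ge\varepsilon_0$, where $\varepsilon_0>0$ depends only on $T$. So some triple has $\chi\ge\varepsilon_0$ and $\nu\le2\nu_0/\varepsilon_0$. For large $W_0$ this contradicts Lemma 3.5(i), and (11) is proved. □

To make the exponents independent of the step sizes, we use a residual function that several maps can share. We call $\mathcal R:\mathbb R^N\to[0,+\infty]$ a *residual for $T$* if, for some $c\ge1$ and all $z$,

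$$|z-Tz|\le c\,\mathcal R(z),\qquad\mathcal R(Tz)\le c\,|z-Tz|.\tag{13}$$

The function $|z-Tz|$ is always a residual.

**Theorem 3.7 (Exact rates for averaged maps).** *For each semi-algebraic $\mathcal R$ there is a finite set $\mathcal P(\mathcal R)\subset\mathbb Q_{>0}$ with the following property. Let $T$ be a semi-algebraic averaged map that has a fixed point and has $\mathcal R$ as a residual. Then every orbit, with limit $z^*$, either converges linearly or satisfies, for some $p\in\mathcal P(\mathcal R)$,*

$$\|z^k-z^*\|\asymp k^{-p},\qquad\|z^{k+1}-z^k\|\asymp\mathcal R(z^k)\asymp k^{-p-1}.$$

*Proof.* For a point $z^*$ and a closed Euclidean ball $U$, put

$$G_U(r):=\inf\big\{\min\{\mathcal R(z),1\}:z\in z^*+rU\big\}.$$

By (F2), only finitely many orders $\beta$ occur as $z^*$ and $U$ vary. Let $\mathcal P(\mathcal R)$ consist of the numbers $1/(\beta-1)$ with $1<\beta<\infty$.

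Translate the limit to $0$. Cover the unit sphere of $|\cdot|$ by finitely many Euclidean balls, centered on that sphere and of $|\cdot|$-diameter at most $1/8$. Start from an index $k_0$ with $0<|z^{k_0}|\le1/8$. As long as $\rho_m:=|z^{k_m}|>0$, let $k_{m+1}$ be the first index with $|z^{k_{m+1}}|\le\rho_m/2$, and put $h_m=k_{m+1}-k_m$. Choose a ball $U_m$ of the cover that contains $z^{k_m}/\rho_m$. Write $G_m=G_{U_m}$, and let $\beta_m$ be its order.

For any $z'\in\rho_mU_m$, nonexpansiveness gives

$$\rho_m/2\le|T^{h_m}z^{k_m}-z^{k_m}|\le2|z'-z^{k_m}|+h_m|Az'|\le\rho_m/4+h_m|Az'|.$$

Using (13) and taking the infimum over $z'$, we obtain

$$h_mG_m(\rho_m)\ge\rho_m/(4c).\tag{14}$$

On the other hand, if $\rho_{m+1}>0$, then (13) and Lemma 3.6 give

$$G_{m+1}(\rho_{m+1})\le\mathcal R(z^{k_{m+1}})\le c\,|Az^{k_{m+1}-1}|\le C\rho_m/h_m.\tag{15}$$

We claim that there are $H$ and $\bar\rho>0$, common to all orbits with this limit, such that $\rho_m\le\bar\rho$ and $h_m\ge H$ imply

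$$\rho_{m+1}\ge\rho_m/4,\qquad1<\beta_{m+1}<\infty,\qquad h_{m+1}\ge H,\qquad\beta_{m+1}\ge\beta_m.\tag{16}$$

The first assertion holds for large $H$, because the last step before $k_{m+1}$ has length at most $C\rho_m/H$. Then (15) gives $G_{m+1}(\rho_{m+1})\le4C\rho_{m+1}/H$. As the cover is finite, this excludes $\beta_{m+1}\le1$ when $H$ is large and $\bar\rho$ is small. Next, (14) at stage $m+1$ excludes $\beta_{m+1}=\infty$ and gives $h_{m+1}\ge H$ for small $\bar\rho$. Finally, (14) and (15) give $G_{m+1}(\rho_{m+1})\le CG_m(\rho_m)$. Since $\rho_{m+1}\asymp\rho_m$, this forces $\beta_{m+1}\ge\beta_m$ for small $\bar\rho$.

If the orbit reaches $0$, or if $h_m<H$ for all large $m$, the convergence is linear. Otherwise (16) holds from some stage on, and $\beta_m$ is eventually a constant $\beta\in(1,\infty)$. Then (14) and (15) give

$$h_m\asymp\rho_m^{1-\beta},\qquad|Az^{k_{m+1}-1}|\asymp\rho_m^\beta.$$

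Summation gives $k_m\asymp\rho_m^{1-\beta}$. Since $|z^k|$ and $|Az^k|$ are nonincreasing, they have exact orders $k^{-p}$ and $k^{-p-1}$, with $p=1/(\beta-1)$. The estimate for $\mathcal R(z^k)$ follows from (13). □

**Corollary 3.8.** *In Theorem 3.7, suppose that $\operatorname{dist}(z,\operatorname{Fix}T)\le C\mathcal R(z)^\gamma$ near $z^*$, with $0<\gamma<1$. Then every orbit with limit $z^*$ satisfies*

$$\|z^k-z^*\|=O(k^{-\gamma/(1-\gamma)}).$$

*If $z^*$ is the only fixed point and $\gamma$ is the largest such exponent, this is the exact order on a nonempty open set of initial points.*

*Proof.* The distance to every fixed point is nonincreasing, so $|z^k-z^*|\le2\operatorname{dist}(z^k,\operatorname{Fix}T)$ in the norm $|\cdot|$. For a sublinear orbit, this gives $p\ge\gamma(p+1)$, which is the first assertion.

For the second, take $z^*=0$. The function $r\mapsto\inf_{|z|=r}\min\{\mathcal R(z),1\}$ has order $1/\gamma$. So some ball $U$ of the cover has $G_U$ of order at least $1/\gamma$. Take any sufficiently small $z^0\ne0$ with $z^0/|z^0|\in\operatorname{int}U$, and put $k_0=0$ and $U_0=U$. Then (14) gives $h_0\ge H$, and (16) gives $\beta\ge1/\gamma$. Hence $p=\gamma/(1-\gamma)$. □

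### 3.3. The PDHG algorithm

It remains to place scheme (3) in one of the two frameworks.

**Lemma 3.9.** *In setting (N), put $\xi_k:=\|y^{k+1}-Kx^k\|/\|K\|$. For a suitable $c>0$, the points $\zeta^k:=(x^k,c\,\xi_k)$, $k\ge1$, form a descent sequence for $F(x,\xi):=\Phi(x)+\xi^2$ that satisfies the hypothesis of Proposition 2.2. Moreover, $\xi_k\le C\|\zeta^{k+1}-\zeta^k\|$.*

*Proof.* Put $\delta_k=\|x^{k+1}-x^k\|$, $M=L\|K\|^2$ and $\varrho=L/(s-L)\in(0,1)$. The first two lines of (3) give $q^{k+1}=\nabla g(y^{k+1})$, so

$$s\|K\|\xi_{k+1}=\|q^{k+2}-q^{k+1}\|\le L\|K\|(\xi_{k+1}+\delta_k+\xi_k).$$

Thus $\xi_{k+1}\le\varrho(\xi_k+\delta_k)$. This implies $(1-\varrho)\xi_k\le\xi_k-\xi_{k+1}+\varrho\delta_k$, and hence

$$\|\zeta^{k+1}-\zeta^k\|\asymp\delta_k+\xi_k.$$

Comparing $x^{k+1}$ with $x^k$ in the third line of (3), and using the descent lemma for $g$, we get

$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac12(1/t-M)\delta_k^2+M\xi_k\delta_k.$$

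We also have

$$\xi_k\delta_k\le\frac{1-\varrho}{2\varrho}\xi_k^2+\frac\varrho{2(1-\varrho)}\delta_k^2,\qquad\xi_{k+1}^2\le\varrho\xi_k^2+\frac{\varrho^2}{1-\varrho}\delta_k^2.$$

Together these give

$$F(\zeta^k)-F(\zeta^{k+1})\ge\Big(\frac1{2t}-\frac M{2(1-\varrho)}-\frac{c^2\varrho^2}{1-\varrho}\Big)\delta_k^2+(1-\varrho)\Big(c^2-\frac M{2\varrho}\Big)\xi_k^2.$$

At $c^2=M/(2\varrho)$, the first coefficient equals $\frac12\big(\frac1t-\frac{Ms}{s-2L}\big)>0$. So both coefficients are positive for slightly larger $c$. This is the first condition in (4).

The second condition holds because $\partial\Phi(x^{k+1})$ contains

$$(x^k-x^{k+1})/t+K^\top\big(\nabla g(Kx^{k+1})-q^{k+1}\big),$$

whose norm is at most $(1/t+M)\delta_k+M\xi_k$, and because $\xi_{k+1}\le\xi_k+\delta_k$.

Finally, $\Phi$ is bounded below on bounded sets. Hence $\delta_k,\xi_k\to0$, and $\{q^k\}$ is bounded. Let $x^{k_j+1}\to x^*$. Comparison with $x^*$ in the third line of (3) gives $\limsup_jf(x^{k_j+1})\le f(x^*)$. Lower semicontinuity then yields $F(\zeta^{k_j+1})\to F(x^*,0)$. □

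**Lemma 3.10.** *In settings (S) and (C), the points $z^k=(x^k,q^{k+\theta})$ form an orbit of a semi-algebraic averaged map. Its fixed points are the KKT points, and $\mathcal R(z):=\operatorname{dist}(0,\mathcal M(z))$ is a residual for it.*

*Proof.* The subproblems are strongly convex. So the update $z^+=Tz$ is uniquely characterized by $P(z-z^+)\in\mathcal M(z^+)$, where

$$P=\begin{pmatrix}I/t&0\\K&I/s\end{pmatrix}\ \text{in (S)},\qquad P=\begin{pmatrix}I/t&-K^\top\\-K&I/s\end{pmatrix}\ \text{in (C)}.$$

Thus $T$ is semi-algebraic, its fixed points are the KKT points, and $\mathcal R(Tz)\le\|P\|\|z-Tz\|$. In (C), $P$ is positive definite and $\mathcal M$ is monotone, so (5) holds in the $P$-norm with $\lambda=1$ [4].

In (S), let $x,q,x^+,q^+,y$ denote the *differences* of the corresponding variables for two inputs, so that $y=Kx-(q^+-q)/s$. Semiconvexity and strong convexity give

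$$\langle q^+,y\rangle\ge-\omega\|y\|^2,\qquad\langle(x-x^+)/t-K^\top q^+,x^+\rangle\ge\mu\|x^+\|^2.$$

Define

$$\mathcal E(x,q):=\Big(\frac1{2t}+\mu\Big)\|x\|^2+\langle q,Kx\rangle+\frac1{2s}\|q\|^2.$$

This form is positive definite, because $s\|K\|^2<2\mu$. Adding the two inequalities and completing squares gives

$$\mathcal E(x^+,q^+)+\frac1{2t}\|x^+-x\|^2+\Big(\mu-\frac s2\|K\|^2\Big)\|x\|^2+\Big(\frac s2-\omega\Big)\|y\|^2\le\mathcal E(x,q).$$

All coefficients are positive and $q^+-q=s(Kx-y)$. Hence (5) holds in the norm $\sqrt{\mathcal E}$.

In both settings $P$ is invertible. If $w\in\mathcal M(z)$, then $z=T(z+P^{-1}w)$, so $|z-Tz|\le|P^{-1}w|$. This proves the remaining half of (13). □

**Theorem 3.11 (Exact rates of PDHG).** *Let $f$ and $g$ be proper, lower semicontinuous and semi-algebraic, and let $K\ne0$. There is a finite set $\mathcal P\subset\mathbb Q_{>0}$, depending only on $(f,g,K)$, with the following property. For every sequence generated by (3) in setting (N), (S) or (C), the points $z^k=(x^k,q^{k+\theta})$ converge to a KKT point $z^*$, and exactly one of the following holds.*

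1. *The convergence is linear.*
2. *$\|z^k-z^*\|\asymp k^{-p}$ for some $p\in\mathcal P$.*

*In the second case, $\|x^k-x^*\|\asymp k^{-p}$ in setting (N), and*

$$\|z^{k+1}-z^k\|\asymp\operatorname{dist}(0,\mathcal M(z^k))\asymp k^{-p-1}$$

*in settings (S) and (C).*

*Proof.* The functions $F$ of Lemma 3.9 and $\mathcal R$ of Lemma 3.10 involve neither the step sizes nor the initial point. Let $\mathcal P$ be $\mathcal P(\mathcal R)$, together with $\mathcal P(F)$ when $g$ is smooth. Settings (S) and (C) follow from Theorem 3.7.

In setting (N), Proposition 2.2 gives $\zeta^k\to(x^*,0)$ with $0\in\partial\Phi(x^*)$. Put $q^*=\nabla g(Kx^*)$. Then $(x^*,q^*)$ is a KKT point, and

$$\|q^{k+1}-q^*\|\le L\|K\|\,(\xi_k+\|x^k-x^*\|).$$

If $\zeta^k$ converges linearly, so does $z^k$. Otherwise, Theorem 3.3 gives $\|\zeta^k-(x^*,0)\|\asymp k^{-p}$. It also gives, with Lemma 3.9 and (4),

$$\xi_k\le C\|\zeta^{k+1}-\zeta^k\|=O(k^{-p-1/2}).$$

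Therefore $\|x^k-x^*\|\asymp k^{-p}$ and $\|q^k-q^*\|=O(k^{-p})$, as required. □

**Remark 3.12.** For a sublinear run in setting (S) or (C),

$$\|z^k-z^*\|\asymp k\,\|z^{k+1}-z^k\|.$$

So the computable quantity on the right has the order of the true error. The step length alone, which is one of the stopping indicators in [1], underestimates the error by a factor of order $k$.

## 4. Examples

The first two examples illustrate the theorems. The last two show that the structural assumptions cannot simply be removed.

**Example 4.1 (Every rational exponent occurs).** Let $g=0$ and $f(x)=\sum_i|x_i|^{\ell_i}/\ell_i$, with rational $\ell_i>2$. Then $q^k=0$ for $k\ge1$, and each coordinate satisfies

$$|x_i^k|=|x_i^{k+1}|+t|x_i^{k+1}|^{\ell_i-1}.$$

For $x^0\ne0$, the error has exact order $k^{-1/(\ell-2)}$, where $\ell=\max\{\ell_i:x_i^0\ne0\}$. Thus any finite set of positive rational exponents occurs in a single problem, at a single limit point. No single KL exponent can describe all these runs.

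**Example 4.2 (A degenerate constrained problem).** Let $f(x)=(x_1^4+x_2^4)/4$ and $K=(1\ \ 1)$, and let $g$ be the indicator function of $\{0\}$. In setting (C),

$$\mathcal M(x,q)=(x_1^3+q,\ x_2^3+q,\ -x_1-x_2),$$

and the origin is the only KKT point. We have $|x_1+x_2|\le\mathcal R$ and $|x_1-x_2|^3\le4|x_1^3-x_2^3|\le8\mathcal R$. Hence $\|(x,q)\|\le C\mathcal R^{1/3}$ near the origin. The line $x_1=-x_2$, $q=0$ shows that $\gamma=1/3$ is optimal.

The estimate of [10] gives an error $O(k^{-1/4})$. Corollary 3.8 gives $O(k^{-1/2})$ for every run. On a nonempty open set of initial points, the error has exact order $k^{-1/2}$ and the steps have exact order $k^{-3/2}$.

**Example 4.3 (Boundedness does not imply convergence).** Let $\theta=0$, $K=1$ and $f=0$, and let $g$ be the indicator function of $\{0\}$. Scheme (3) becomes

$$q^{k+1}=q^k+sx^k,\qquad x^{k+1}=x^k-tq^{k+1}.$$

Its matrix has determinant $1$ and trace $2-st$. For $0<st<4$, every nonzero orbit is therefore bounded and nonconvergent. This oscillation is well known for PDHG without extrapolation; see [23].

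The example satisfies the hypotheses of [1, Theorem 3.7] when $st<1/2$, so that theorem does not hold as stated. The cause is a sign in [1, Eq. (19)], whose left side equals $-s\|Kx^k-y^{k+1}\|^2$.

**Example 4.4 (Semi-algebraicity alone is not enough).** Iterate the polynomial map

$$(u,v,\lambda)\mapsto(u-u^2,\ v-\lambda uv,\ \lambda)$$

from a point with $u_0,\lambda\in(0,1)$ and $v_0\ne0$. Then $1/u_k=k+O(\log k)$, so $|v_k|\asymp k^{-\lambda}$. The convergent orbits of this one map realize every exponent in $(0,1)$.

## 5. Conclusions

For semi-algebraic data in settings (N), (S) and (C), every PDHG run converges linearly or at an exact rational power of $k$. The problem admits only finitely many such powers, whatever the admissible step sizes and the initial point. The same dichotomy holds for the descent sequences of Theorem 3.3 and the averaged iterations of Theorem 3.7. These include the proximal gradient method under the conditions of [8], and the proximal point and Douglas–Rachford iterations for semi-algebraic maximal monotone operators when a fixed point exists.

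The results are asymptotic, and their constants depend on the run. We do not prove that $k^p\|z^k-z^*\|$ has a limit, and we identify $p$ only in special cases such as Corollary 3.8. Problems outside the three settings, including the choice $g=\|\cdot\|_0$ tested in [1], are not covered.
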